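# Centers of Markov Decision Processes under the Generalized Bisimulation Metric: The Price of Beating the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized bisimulation metric (GBSM) obeys a triangle inequality across Markov decision processes (MDPs). As a result, $k$ tasks with $n$ states each can be summarized by their uniform mixture, whose average and maximum distances to the tasks are within a factor $2-2/k$ of optimal. We determine the cost of improving this factor. For fixed $k$ and $1\le\alpha<2-2/k$, a summary within a factor $\alpha$ may need $\Omega((n/\log n)^m)$ states, where $m=\lceil k(3-\alpha)/2\rceil$. For Markov chains, $kn^m+1$ states always suffice. For MDPs, the same exponent suffices up to logarithmic factors and an arbitrarily small loss in $\alpha$. The slightest improvement over the mixture therefore raises the exponent from $1$ to at least $\lfloor k/2\rfloor+2$. We also prove that it is undecidable whether the lower bound given by the triangle inequality is tight, even when the numbers of tasks, states and actions and the discount factor are fixed. Both results rest on an embedding of any finite metric space into Markov chains for which no MDP improves on mixtures of the embedded points.

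## 1 Introduction

Bisimulation metrics compare states of a Markov decision process (MDP) through their rewards and the Wasserstein distance between their transitions [1]. Tao, Xu and You [2, 3] studied the generalized bisimulation metric (GBSM), which compares states of different MDPs. Their main tool is an inter-MDP triangle inequality, from which they derive error bounds for aggregation and estimation. They also propose GBSM as a means of clustering tasks in multi-task reinforcement learning (RL).

A cluster of tasks calls for a representative: one MDP, preferably small, that is close to all its members. The triangle inequality shows that any of $k$ tasks is within a factor $2$ of the smallest possible radius, and mixing the tasks lowers the factor to $2-2/k$. The analysis in [2, 3] does not address whether the recursive structure of GBSM allows more.

Several lines of work bear on this problem. For $k$ distributions with $n$ atoms each, Anderes et al. [4] showed that an exact Wasserstein barycenter needs at most $k(n-1)+1$ atoms, although computing one is NP-hard [5]. For Markov chains, bisimulation metrics are bicausal transport distances [6], and Acciaio et al. [7] related bicausal barycenters to multimarginal transport. This suggests tracking all tasks together, but does not say whether the resulting $n^k$ states are needed. Bacci et al. [8] studied small approximations of a single chain. On the computational side, Suilen and Pérez [9] showed that the discounted distance between two states is computable in polynomial time. Kiefer and Tang [10] proved undecidability for a different optimization problem, minimizing an undiscounted distance over the strategies of a given MDP. We know of no earlier lower bound on the size of an approximate center of several MDPs. Two questions remain.

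*Q1. Does GBSM guarantee any center better than those obtained by mixing?*

*Q2. When a better center exists, how many states does it need, and can its quality be determined?*

For Q1, we show that every finite metric space is realized, up to scale, by Markov chains for which every center is dominated by a mixture (Theorem 3.4). For Q2, we find the exact exponent of $n$ as a function of the approximation ratio (Theorems 4.2 and 4.3). In effect, a center must remember the states of more than half of the tasks before it can guarantee any gain over the mixture. We then show that deciding whether the optimum meets the triangle-inequality bound is impossible, and that an optimal finite center need not exist (Theorem 4.5 and Corollary 4.6).

## 2 Background

**Markov Decision Processes** An MDP $\mathcal M=\langle\mathcal S,\mathcal A,\mathbb P,R,\gamma\rangle$ has finitely many states and actions, rewards in $[0,1]$, and a distinguished initial state, its *root*. Compared MDPs share $\mathcal A$ and $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A *Markov chain* is an MDP whose rewards and transitions ignore the action.

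**Generalized Bisimulation Metric** The GBSM between states of $\mathcal M$ and $\mathcal M'$ is the unique solution of
$$
d(s,s')=\max_a\big\{|R(s,a)-R'(s',a)|+\gamma W_1(\mathbb P(\cdot|s,a),\mathbb P'(\cdot|s',a);d)\big\},\tag{1}
$$
where $W_1(\cdot,\cdot;d)$ is the optimal transport cost under $d$. We write $d(\mathcal M,\mathcal M')$ for the distance between the roots. We use the following facts from [2, Theorems 3.2–3.6].

- The iterates $d_t$ of (1) from $d_0=0$ satisfy $d\le d_t+\gamma^tH$. In particular, $d\le H$.
- The distance bounds the difference between optimal values.
- It is symmetric and satisfies the triangle inequality across MDPs.
- On a fixed state space, $d(s,s)\to0$ as the rewards and transitions of $\mathcal M'$ approach those of $\mathcal M$. By the triangle inequality, GBSM is therefore continuous in these parameters.

**Coupled Trajectories** Fix actions $a_0,a_1,\dots$ and move a pair of states at each step by an optimal transport plan in (1). Given the joint past, each coordinate follows its own transition kernel. Unrolling (1) gives
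$$
d(s_0,s_0')\ge\mathbb E\Big[\sum_{t<T}\gamma^t|R(s_t,a_t)-R'(s'_t,a_t)|+\gamma^Td(s_T,s_T')\Big].\tag{2}
$$
For two Markov chains, (2) is an equality, and any other choice of plans gives an upper bound on $d$.

## 3 Centers under the Generalized Bisimulation Metric

We first define centers and then identify what GBSM guarantees about them.

**Definition 3.1 (Center).** Given tasks $\mathcal M_1,\dots,\mathcal M_k$, a *center* is any MDP $\mathcal C$. Its costs are
$$
J_{\rm avg}(\mathcal C)=\frac1k\sum_i d(\mathcal C,\mathcal M_i),\qquad J_{\max}(\mathcal C)=\max_i d(\mathcal C,\mathcal M_i).
$$
For either cost $J$, let $\mathrm{OPT}=\inf_{\mathcal C}J(\mathcal C)$. A center has *ratio* $\alpha$ if $J(\mathcal C)\le\alpha\,\mathrm{OPT}$.

All results below hold for both costs.

**Lemma 3.2 (Mixtures).** *For MDPs $\mathcal C_1,\dots,\mathcal C_p$ and a probability vector $\lambda$, there is an MDP $\mathcal C$, with one more state than their disjoint union, such that $d(\mathcal C,\mathcal M)\le\sum_j\lambda_jd(\mathcal C_j,\mathcal M)$ for every $\mathcal M$.*

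*Proof.* Add a new root whose rewards and transitions are the $\lambda$-averages of those of the old roots. Distances from old states are unchanged. For each action, the $\lambda$-average of the optimal plans at the old roots is a feasible plan at the new root. Convexity of the absolute value and of the maximum gives the claim. ∎

To show that nothing stronger holds in general, we start with a static construction.

**Lemma 3.3 (Embedding into transport over $\ell_1$).** *Let $(X,\rho)$ be a finite metric space with diameter $\Delta$ and least positive distance $\rho_{\min}$, and let $g\ge6\Delta/\rho_{\min}$ be an integer. There are an integer $L$ and distributions $\nu_x$, $x\in X$, each supported on at most $2^L$ points of $[0,\Delta]^L$, with two properties.*

*(i) $W_1(\nu_x,\nu_y;\|\cdot\|_1)=\rho(x,y)$ for all $x,y\in X$.*

*(ii) For every $w\in\mathbb R^L$ there is a distribution $\lambda_w$ on $X$ such that*
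$$
\|w-w'\|_1\ge\sum_y\lambda_w(y)\rho(y,x)\qquad\text{for all }x\in X,\ w'\in\operatorname{supp}\nu_x .
$$

*Any $L$ above a computable function of $|X|$ and $g$ can be used. For rational $\rho$, the distributions are rational and computable.*

*Proof Sketch.* Lift the complete graph on $X$ to a covering graph without short cycles, and spread $\nu_x$ over encodings of the vertices above $x$. The vertices encoded near a given $w$ behave as in a tree. There, $w$ can be replaced by a point on an edge, which acts as a mixture of the two endpoints. The full proof is in Appendix A. ∎

Universality of transport over $\ell_1$ goes back to Bourgain [11]. Our encoding uses uniform measures on cosets, as in Khot and Naor [12], and mod-2 cycle spaces, as in [13]. The property that we add is (ii).

The following device turns these distributions into rewards. A state *plays $\nu$ at scale $\sigma$* if its transition draws $w\sim\nu$ and enters a path of $L$ states. The $t$-th state on this path pays $\sigma\gamma^{L-t}w_t$ under every action. Suppose the playing state is visited at time $T$, and another process pays $r_1,\dots,r_L$ at times $T+1,\dots,T+L$. Define its *decoding* by $\hat w_t=r_t/(\sigma\gamma^{L-t})$. The discounted reward discrepancy over these steps is then
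$$
\sigma\gamma^{T+L}\|\hat w-w\|_1.\tag{3}
$$

**Theorem 3.4 (No guarantee beyond mixtures).** *For every finite metric space $(X,\rho)$ with $|X|\ge2$, there are $\kappa>0$ and Markov chains $\mathcal G_x$ with $d(\mathcal G_x,\mathcal G_y)=\kappa\rho(x,y)$ and the following property. For $r\in\mathbb R^X$, an MDP $\mathcal C$ with $d(\mathcal C,\mathcal G_x)\le\kappa r_x$ for all $x$ exists if and only if some distribution $\lambda$ on $X$ satisfies $r_x\ge\sum_y\lambda(y)\rho(y,x)$ for all $x$.*

*Proof.* The root of $\mathcal G_x$ pays zero and plays $\nu_x$ at scale $1/\Delta$. All later rewards are zero. Put $\kappa=\gamma^L/\Delta$. The pairwise distances follow from (3) and Lemma 3.3(i), and the "if" direction is Lemma 3.2.

Conversely, run $\mathcal C$ under a fixed action and decode its rewards at times $1,\dots,L$ as $\hat w$. The law of $\hat w$ does not depend on which chain $\mathcal C$ is coupled with. By (2), (3) and Lemma 3.3(ii), the distribution $\lambda=\mathbb E\lambda_{\hat w}$ works for every $x$. ∎

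For example, $k$ equidistant points give tasks at mutual distance $D_0$ with $\mathrm{OPT}=(1-1/k)D_0$. The leaves of a star give tasks at mutual distance $D_0$ with $\mathrm{OPT}=D_0/2$. Pairwise GBSM values thus cannot determine $\mathrm{OPT}$ within a factor smaller than $2-2/k$.

## 4 Limits of Centers in Multi-MDP Analysis

From now on, each of the $k$ tasks has at most $n$ states.

### 4.1 Upper Bounds on the Number of States

Any center can be compressed onto the product of a chosen set of tasks.

**Lemma 4.1 (Compression).** *Let $\mathcal C$ be a center and let $I$ be a set of $m$ tasks.*

*(a) If $|\mathcal A|=1$, some $\mathcal C_I$ with at most $n^m$ states satisfies $d(\mathcal C_I,\mathcal M_i)\le d(\mathcal C,\mathcal M_i)$ for all $i\in I$.*

*(b) For any $\mathcal A$, $\epsilon\in(0,1)$ and $\theta\in(0,H]$, some $\mathcal C_I$ with at most $(Bn)^m$ states satisfies*
$$
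d(\mathcal C_I,\mathcal M_i)\le(1+\epsilon)d(\mathcal C,\mathcal M_i)+2\epsilon\theta\quad(i\in I),\qquad\text{where } B=O\Big(\frac H\epsilon\ln^2\frac{2H}{\epsilon\theta}\Big).
$$

*Proof Sketch.* Glue the optimal plans along $\mathcal C$. With one action, average out the state of $\mathcal C$ under the occupancy measure, as is standard for constrained MDPs [14]. With several actions, retain its rounded distances to the current task states. The full proof is in Appendix B. ∎

**Theorem 4.2 (Achievable ratios).** *Let $1\le m\le k$.*

*(a) The uniform mixture of the tasks has at most $kn+1$ states and ratio $2-2/k$.*

*(b) If $|\mathcal A|=1$, some center with at most $kn^m+1$ states has ratio $3-2m/k$.*

*(c) For any $\mathcal A$ and $\epsilon\in(0,1)$, if $\mathrm{OPT}>0$, some center with at most $k(Bn)^m+1$ states has ratio $(1+5\epsilon)(3-2m/k)$. Here $B$ is taken with $\theta=\mathrm{OPT}$.*

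*Proof.* For (a), take any center $\mathcal C$ and put $r_i=d(\mathcal C,\mathcal M_i)$. By Lemma 3.2 and the triangle inequality, the mixture is within $\frac1k\sum_{i\ne j}(r_i+r_j)$ of $\mathcal M_j$. Its cost is therefore at most $(2-2/k)J(\mathcal C)$.

For (b), Lemma 4.1(a) with $m=k$, compactness and continuity show that an optimal $\mathcal C$ exists. Put $r_i=d(\mathcal C,\mathcal M_i)$. For (c), choose $\mathcal C$ with $J(\mathcal C)\le(1+\epsilon)\mathrm{OPT}$ and put $r_i=(1+\epsilon)d(\mathcal C,\mathcal M_i)+2\epsilon\,\mathrm{OPT}$. The average or maximum of the $r_i$, according to the cost, is at most $\mathrm{OPT}$ in (b) and $(1+5\epsilon)\mathrm{OPT}$ in (c).

In both cases, for $i\in I$ and $j\notin I$,
$$
d(\mathcal C_I,\mathcal M_i)\le r_i,\qquad d(\mathcal C_I,\mathcal M_j)\le 2r_i+r_j .
$$
For $J_{\rm avg}$, choose $I$ to contain an index minimizing $r_i$. The cost is at most $1+2(k-m)/k$ times the average of the $r_i$. For $J_{\max}$, mix the centers $\mathcal C_I$ uniformly over the $k$ cyclic intervals of length $m$. Each task lies in $m$ of them, so the cost is at most $\frac{m+3(k-m)}k\max_ir_i$. ∎

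### 4.2 A Matching Lower Bound

Theorem 4.2 handles every untracked task by the triangle inequality alone. No center, however constructed, does better in the worst case.

**Theorem 4.3 (State lower bound).** *Fix $k\ge3$, $\gamma\in(0,1)$, any action set, and $1\le\alpha<2-2/k$. Put*
$$
m=\Big\lceil\frac{k(3-\alpha)}2\Big\rceil .
$$
*There are $c,c'>0$ such that, for all large $n$, some $k$ Markov chains with at most $n$ states each have $\mathrm{OPT}\ge n^{-c'}$, and every center of ratio $\alpha$ for them has at least $c\,(n/\log n)^m$ states.*

*Proof Sketch.* Each task emits, as rewards, $k$ random strings followed by a random hash key. Task $i$ remembers only the $i$-th string and finishes with an embedded point determined by its hash. By Lemma 3.3, the center's final rewards amount to choosing a point of the underlying metric space. We design this space so that ratio $\alpha$ requires guessing $m$ of the hashes. A collision argument, as in the leftover hash lemma [15], shows that the center must then store $m$ entire strings. The full proof is in Appendix C. ∎

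**Corollary 4.4 (Exact exponent).** *Fix $k\ge3$ and $\gamma$. With one action, the worst-case number of states needed for ratio $\alpha$ is at most $kn+1$ if $\alpha\ge2-2/k$, and is*
$$
n^{\lceil k(3-\alpha)/2\rceil+o(1)}\qquad\text{if }1\le\alpha<2-2/k .
$$
*In the latter range, $\lceil k(3-\alpha)/2\rceil\ge\lfloor k/2\rfloor+2$. The same formula holds for every action set over instances with $\mathrm{OPT}\ge n^{-c'}$, provided $k(3-\alpha)/2$ is not an integer.*

*Proof.* The integer $m$ of Theorem 4.3 satisfies $3-2m/k\le\alpha$, strictly if $k(3-\alpha)/2$ is not an integer. Apply Theorem 4.2(b), or Theorem 4.2(c) with a small fixed $\epsilon$, for which $B=O(\log^2n)$. Finally, $\alpha<2-2/k$ gives $m>k/2+1$. ∎

### 4.3 Undecidability of Tightness

If tasks are at mutual distance $2\kappa$, the triangle inequality gives $\mathrm{OPT}\ge\kappa$. For two tasks, equality always holds by Lemma 3.2. For more tasks, no algorithm can recognize equality.

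**Theorem 4.5 (Tightness is undecidable).** *There are constants $k_0$ and $n_0$ such that, for every rational $\gamma\in(0,1)$ and a suitable rational $\kappa>0$, the following problem is undecidable. Given $k_0$ MDPs with rational data, three actions, at most $n_0$ states each, and all pairwise distances equal to $2\kappa$, decide whether $\mathrm{OPT}=\kappa$.*

*Proof Sketch.* The center's distances to the current task states form a vector of remaining budgets. Lemma 3.3 lets us prescribe the ways in which this vector can be spent. With no slack, the budgets must evolve as the state distribution of a probabilistic automaton. The full proof is in Appendix D. ∎

The budget sets are analogous to the achievable sets of multi-objective stochastic games [16]. Probabilistic automata also underlie the undecidability results in [10] and, for robust MDPs, in [9].

**Corollary 4.6 (Optimal centers need not exist).** *For some instance of Theorem 4.5, $\mathrm{OPT}=\kappa$ for both costs, but every finite center has cost greater than $\kappa$.*

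*Proof.* On the instances of Appendix D, $\mathrm{OPT}>\kappa$ holds exactly when the automaton has a violating word, and such a word can be found by enumeration. For each $N$, the existence of an $N$-state center with $J_{\rm avg}\le\kappa$ is a first-order statement over the reals by (1), and so is decidable by Tarski's theorem. If the value $\kappa$ were attained whenever $\mathrm{OPT}=\kappa$, running both searches in parallel would decide the automaton problem. ∎

Hence the lossless compression of Lemma 4.1(a) cannot extend to three actions, with any bound on the number of states that depends only on the tasks.

## 5 Extensions to GBSM Variants

The on-policy GBSM of [2] is the GBSM between the Markov chains induced by a policy. The one-action results therefore apply, including the exact exponent for every $\alpha$.

The lax GBSM, adopted as the main definition in [3], replaces the maximum over shared actions by a Hausdorff distance between action sets. If one process ignores its actions, this Hausdorff distance equals the maximum over the other process's actions. Lax and ordinary GBSM then coincide. Theorems 3.4 and 4.3 thus hold for lax GBSM, even when the center may choose its own action set.

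## 6 Numerical Values

The table evaluates Corollary 4.4 for Markov chains. Its entries come from the formula and not from experiments.

| Tasks $k$ | Ratio with $O(n)$ states | Smallest exponent of $n$ that improves it | Ratio at that exponent |
|---|---|---|---|
| 3 | $4/3$ | 3 | $1$ |
| 4 | $3/2$ | 4 | $1$ |
| 5 | $8/5$ | 4 | $7/5$ |
| 6 | $5/3$ | 5 | $4/3$ |
| 10 | $9/5$ | 7 | $8/5$ |

For three or four tasks, any guaranteed improvement over the mixture requires essentially the full product.

## 7 Conclusion

**Application and limitation** When tasks are summarized by one model of modest size, the uniform mixture is worst-case optimal in GBSM. Our lower bound is asymptotic in $n$ for fixed $k$, and the embedding makes its constants very large. It concerns distance in GBSM and does not imply a lower bound on the regret of a shared policy. With several actions, we leave open the size at the exact breakpoints $\alpha=3-2m/k>1$ and the least number of tasks for which Theorem 4.5 holds.

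**Discussion** The inter-MDP triangle inequality and mixing give the best guarantee available to centers with $n^{\lfloor k/2\rfloor+2-\Omega(1)}$ states. Beyond that threshold, each further power of $n$ improves the ratio by $2/k$. This separates centers of processes from static Wasserstein barycenters, which are exact at linear size.

## A Proof of Lemma 3.3

### A.1 A cover without short cycles

We use a construction of Biggs [17]. Regard the unordered pairs of distinct points of $X$ as letters. Let $\Omega$ be the set of words of length at most $g$ with no two adjacent letters equal. For a letter $e$, define $\psi_e:\Omega\to\Omega$ as follows. It deletes the last letter if that letter is $e$. Otherwise it appends $e$, unless the word has length $g$, in which case it fixes the word.

Each $\psi_e$ is an involution. Let $Q$ be the finite group they generate. For a nonempty word $e_1\cdots e_j\in\Omega$, the product $\psi_{e_j}\cdots\psi_{e_1}$ moves the empty word, so it is not the identity.

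On $X\times Q$, join $(x,h)$ to $(y,\psi_{xy}h)$ by an edge of length $\rho(x,y)$ for each $y\ne x$. Let $G$ be a connected component, with edge set $E$, path metric $\rho_G$ and projection $\pi$ onto $X$. Each vertex above $x$ has exactly one neighbor above each $y\ne x$, and $\rho_G(u,v)\ge\rho(\pi u,\pi v)$.

Consecutive edges of a cycle carry different letters. Every cycle therefore has more than $g$ edges, and length greater than $6\Delta$.

### A.2 The distributions and property (i)

Fix a vertex $o$. For $F\subseteq E$, let $\partial F$ be its set of odd-degree vertices. Let $\phi(F)\in\mathbb R^E$ have $e$-th coordinate equal to the length of $e$ if $e\in F$, and zero otherwise. Define
$$
Z_x=\{(u,F):\ \pi u=x,\ \partial F=\{u\}\triangle\{o\}\}.
$$
This set is nonempty because $G$ is connected. Let $\nu_x$ be the law of $\phi(F)$ for $(u,F)$ uniform in $Z_x$.

If $(u,F)\in Z_x$ and $(v,F')\in Z_y$, then $\partial(F\triangle F')=\{u\}\triangle\{v\}$. So $F\triangle F'$ contains a path from $u$ to $v$, and
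$$
\|\phi(F)-\phi(F')\|_1\ge\rho_G(u,v)\ge\rho(x,y).\tag{4}
$$
For $x\ne y$, send $(u,F)\in Z_x$ to $(v,F\triangle\{uv\})$, where $v$ is the neighbor of $u$ above $y$. This is a bijection onto $Z_y$ that moves $\phi(F)$ by exactly $\rho(x,y)$. Together with (4), this proves (i).

### A.3 Property (ii)

Fix $w$. Let $r_x$ be its distance to $\operatorname{supp}\nu_x$, attained at $(u_x,F_x)\in Z_x$. By (4),
$$
\rho_G(u_x,u_y)\le r_x+r_y .
$$
For $r_x>\Delta$, every distribution satisfies the required inequality at $x$. It remains to treat $X'=\{x:r_x\le\Delta\}$, which we may assume contains a point $x_0$.

Consider the universal cover of $G$, a tree whose edges we regard as intervals of their given lengths. Denote its metric by $\tilde\rho$. For each $x\in X'$, lift a shortest path from $u_{x_0}$ to $u_x$, always starting at the same vertex, and call its endpoint $\tilde u_x$.

For $x,y\in X'$, these two paths and a shortest path from $u_x$ to $u_y$ form a closed walk in $G$ of length at most $6\Delta$. Its edges contain no cycle, so it lifts to a closed walk. Hence $\tilde\rho(\tilde u_x,\tilde u_y)\le r_x+r_y$.

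The closed balls of radii $r_x$ about $\tilde u_x$, $x\in X'$, thus intersect pairwise. By the Helly property of subtrees, they share a point $\zeta$. Suppose $\zeta$ lies a fraction $t$ of the way along an edge from $a$ to $b$, and let $y_a,y_b\in X$ be the projections of the endpoints. In a tree, the distance to a vertex is affine along each edge. Therefore, for all $x\in X'$,
$$
r_x\ge\tilde\rho(\zeta,\tilde u_x)=(1-t)\tilde\rho(a,\tilde u_x)+t\tilde\rho(b,\tilde u_x)\ge(1-t)\rho(y_a,x)+t\rho(y_b,x).
$$
Let $\lambda_w$ give mass $1-t$ to $y_a$ and $t$ to $y_b$.

The construction is effective, and $|E|\le|X|^2\,|\Omega|!$. Appending zero coordinates preserves (i). It also preserves (ii), with $\lambda_w$ determined by the original coordinates. ∎

## B Proof of Lemma 4.1

Write $\mathbf s=(s_i)_{i\in I}$. Given a state $c$ of $\mathcal C$, a tuple $\mathbf s$ and an action $a$, first draw $c'\sim\mathbb P_{\mathcal C}(\cdot|c,a)$. Then draw each $s_i'$ independently from the conditional law, given $c'$, of an optimal plan for $(c,s_i,a)$ in (1). Call the resulting kernel $Q_a(c',\mathbf s'|c,\mathbf s)$. Its $(c',s_i')$-marginal is that optimal plan.

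### B.1 One action

Run $Q$ from the roots, and let $\omega(c,\mathbf s)=\sum_t\gamma^t\Pr[(c_t,\mathbf s_t)=(c,\mathbf s)]$. By the equality case of (2),
$$
d(\mathcal C,\mathcal M_i)=\sum_{c,\mathbf s}\omega(c,\mathbf s)|R_{\mathcal C}(c)-R_i(s_i)|.
$$
Put $\omega(\mathbf s)=\sum_c\omega(c,\mathbf s)$ and $\omega(c|\mathbf s)=\omega(c,\mathbf s)/\omega(\mathbf s)$. The states of $\mathcal C_I$ are the tuples with $\omega(\mathbf s)>0$, its root is the tuple $\mathbf s_0$ of roots, and
$$
R_I(\mathbf s)=\sum_c\omega(c|\mathbf s)R_{\mathcal C}(c),\qquad \mathbb P_I(\mathbf s'|\mathbf s)=\sum_{c,c'}\omega(c|\mathbf s)Q(c',\mathbf s'|c,\mathbf s).
$$
Summing the flow equation of $Q$ over the states of $\mathcal C$ gives
$$
\omega(\mathbf s')=\mathbf 1[\mathbf s'=\mathbf s_0]+\gamma\sum_{\mathbf s}\omega(\mathbf s)\mathbb P_I(\mathbf s'|\mathbf s).
$$
This equation has a unique solution, so $\omega(\mathbf s)$ is the occupancy measure of $\mathcal C_I$. The $i$-th marginal of $\mathbb P_I(\cdot|\mathbf s)$ is $\mathbb P_i(\cdot|s_i)$. Coupling $\mathcal C_I$ with its own $i$-th coordinate and applying Jensen's inequality gives
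$$
d(\mathcal C_I,\mathcal M_i)\le\sum_{\mathbf s}\omega(\mathbf s)|R_I(\mathbf s)-R_i(s_i)|\le d(\mathcal C,\mathcal M_i).
$$

### B.2 Several actions

Let $T=\lceil H\ln(H/(\epsilon\theta))\rceil$ and $b=(1+\epsilon)^{1/T}$. The *type* of $(c,\mathbf s)$ consists of $\mathbf s$ and the integers $\lfloor\log_b(1+d(c,s_i)/\theta)\rfloor$, $i\in I$. There are at most $(Bn)^m$ types, where
$$
B=1+T\ln(1+H/\theta)/\ln(1+\epsilon).
$$
Choose a representative of each type, with the tuple of roots representing its own type.

The states of $\mathcal C_I$ are the types, and its root is the type of the roots. A type $\tau$ represented by $(c,\mathbf s)$ pays $R_{\mathcal C}(c,a)$ and moves to the type $\tau'$ of a sample $(c',\mathbf s')$ from $Q_a(\cdot|c,\mathbf s)$. We claim that
$$
d_t(\tau,s_i)+\theta\le b^t\,(d(c,s_i)+\theta).
$$
This is clear for $t=0$. Replacing $(c',\mathbf s')$ by its representative increases $d(c',s_i')+\theta$ by a factor of at most $b$. By induction,
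$$
\begin{aligned}
d_{t+1}(\tau,s_i)+\theta&\le\max_a\big\{|R_{\mathcal C}(c,a)-R_i(s_i,a)|+(1-\gamma)\theta+\gamma\,\mathbb E[d_t(\tau',s_i')+\theta]\big\}\\
&\le b^{t+1}\max_a\big\{|R_{\mathcal C}(c,a)-R_i(s_i,a)|+\theta+\gamma\,\mathbb E\,d(c',s_i')\big\}\\
&=b^{t+1}(d(c,s_i)+\theta).
\end{aligned}
$$
Apply the claim at the root with $t=T$, and use $d\le d_T+\gamma^TH\le d_T+\epsilon\theta$. ∎

## C Proof of Theorem 4.3

Put $\alpha'=\min\{2-2/k,\ 3-2(m-1)/k\}$, so that $\alpha<\alpha'<2$. Fix $q=2^b$ with
$$
2^k\sqrt{2/q}<\alpha'-\alpha.\tag{5}
$$

### C.1 The metric space

Let $X$ consist of *terminals* $(i,u)\in\{1,\dots,k\}\times\mathbb F_q$ and *hubs* $y\in\mathbb F_q^k$. Join each hub $y$ to the terminals $(i,y_i)$, and let $\rho$ be the graph distance. A hub and a terminal are at distance $1$ or $3$. Terminals with different first coordinates are at distance $2$. The diameter is $4$.

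For $y\in X$ and $h\in\mathbb F_q^k$, define $\Psi(y,h)=\frac1k\sum_i\rho(y,(i,h_i))$. If $y$ is a terminal, then $\Psi\ge2-2/k$. If $y$ is a hub agreeing with $h$ in exactly $j$ coordinates, then $\Psi=3-2j/k$. Consequently,
$$
\Psi\ge1,\quad\text{and}\quad\Psi\ge\alpha'\ \text{ unless $y$ is a hub agreeing with $h$ in at least $m$ coordinates.}\tag{6}
$$
Apply Lemma 3.3 to $X$. The length $L$ and the distributions $\nu_x$ depend only on $k$ and $q$.

### C.2 The tasks

For an integer $\ell\ge1$, let $T_0=kb\ell$ and $T=(k+1)b\ell$. Task $i$ pays zero at time $0$ and a fresh fair bit at each of the times $1,\dots,T$. The first $T_0$ bits encode $\xi=(\xi_1,\dots,\xi_k)\in(\mathbb F_q^\ell)^k$, and the rest encode $z\in\mathbb F_q^\ell$. The state at time $T$ plays $\nu_{(i,h_i)}$ at scale $1/16$, where $h_i=\langle\xi_i,z\rangle$. All later rewards are zero.

Up to time $T$, the task stores the time, the current bit, the part of $\xi_i$ seen so far, the current partial symbol of $z$, and the partial inner product. It therefore has at most $2(T+1)q^{\ell+2}+O_{k,q}(1)$ states. Choose the largest $\ell$ for which this is at most $n$. Then $q^\ell=\Omega(n/\log n)$ and $T=O(\log n)$, so
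$$
\kappa:=\gamma^{T+L}/16\ge n^{-c'}.
$$

Consider the center that emits bits in the same way, remembers all of them, and plays $\nu_h$ for the hub $h=(h_1,\dots,h_k)$. Coupling the bits identically shows, by (3) and Lemma 3.3(i), that it is within $\kappa$ of every task. Thus $\mathrm{OPT}\le\kappa$.

### C.3 Decoding an arbitrary center

Let $\mathcal C$ have $N$ states, and run it under a fixed action. Define the following from its trajectory alone.

- Round its rewards at times $1,\dots,T$ to the nearest bit, with ties rounded up, and read these bits as $(\hat\xi,\hat z)$. Put $\hat h_i=\langle\hat\xi_i,\hat z\rangle$.
- Let $\mu$ be its state at time $T_0$.
- Decode its rewards at times $T+1,\dots,T+L$ as $\hat w$, and draw $Y\sim\lambda_{\hat w}$.

Couple $\mathcal C$ with task $i$ as in (2), and let $\eta_i=\Pr[(\hat\xi,\hat z)\ne(\xi,z)]$. If the strings agree, (3) and Lemma 3.3(ii) bound the discounted discrepancy below by
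$$
\kappa\sum_y\lambda_{\hat w}(y)\rho(y,(i,\hat h_i)).
$$
If they disagree, the discrepancy is at least $\gamma^T/2\ge8\kappa$. This exceeds the displayed quantity by at least $4\kappa$, since the diameter is $4$. With $\eta=\min_i\eta_i$, averaging over the tasks gives
$$
J_{\rm avg}(\mathcal C)/\kappa\ge\mathbb E\,\Psi(Y,\hat h)+4\eta .
$$
By (6), this shows that $\mathrm{OPT}=\kappa$ for both costs. Let $\mathcal E$ be the event that $Y$ is a hub agreeing with $\hat h$ in at least $m$ coordinates. Since $\alpha'<2$, (6) also gives
$$
J_{\rm avg}(\mathcal C)/\kappa\ge\alpha'-\Pr[\mathcal E]+4\eta.\tag{7}
$$

### C.4 Bounding the probability of a correct guess

By the Markov property at time $T_0$, the law of $(\hat\xi,\mu,\hat z,Y)$ factors as
$$
P(\hat\xi)\,P(\mu|\hat\xi)\,P(\hat z|\mu)\,P(Y|\mu,\hat z).
$$
Define these kernels arbitrarily on null events.

Use the coupling with a task for which $\eta_i=\eta$. The task's string $\xi$ is uniform, so $\hat\xi$ is within total variation distance $\eta$ of uniform. Each bit of $z$ is fair given the joint past, so $z$ is uniform and independent of $\mu$. Hence the law of $(\mu,\hat z)$ is within $\eta$ of the product of the law of $\mu$ and the uniform law.

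Replace first the third factor and then the first factor by uniform distributions. Each replacement changes the joint law by at most $\eta$. Writing $\Pr'$ for the resulting law,
$$
\Pr[\mathcal E]\le{\Pr}'[\mathcal E]+2\eta.\tag{8}
$$

Work under $\Pr'$, and fix a set $I$ of $m$ indices. Given $(\mu,\hat z)$, the guess $Y$ is independent of $\hat\xi$. The conditional probability that $Y$ is a hub with $Y_I=\hat h_I$ is thus at most the largest atom of the conditional law of $\hat h_I$. That atom is at most the square root of the conditional collision probability.

Let $\hat\xi'$ be a conditionally independent copy of $\hat\xi$ given $(\mu,\hat z)$. The key $\hat z$ is uniform and independent of $(\mu,\hat\xi,\hat\xi')$. If $\hat\xi_I\ne\hat\xi'_I$, all their hashes agree with probability at most $1/q$. Moreover, since $\hat\xi_I$ is uniform on $q^{\ell m}$ values,
$$
{\Pr}'[\hat\xi_I=\hat\xi'_I]=\sum_{s,v}{\Pr}'[\mu=s,\ \hat\xi_I=v]\;{\Pr}'[\hat\xi_I=v\mid\mu=s]\le Nq^{-\ell m}.
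$$
Jensen's inequality and a union bound over $I$ now give
$$
{\Pr}'[\mathcal E]\le2^k\sqrt{1/q+Nq^{-\ell m}}.\tag{9}
$$

If $N\le q^{\ell m-1}$, then (5) and (7)–(9) imply $J_{\max}(\mathcal C)\ge J_{\rm avg}(\mathcal C)>\alpha\kappa$. A center of ratio $\alpha$ therefore has $N>q^{\ell m-1}=\Omega((n/\log n)^m)$ states. ∎

## D Proof of Theorem 4.5

We use the following result of Blondel and Canterini [18]. There is a constant $D$ for which the next problem is undecidable. The input consists of rational column-stochastic $D\times D$ matrices $A_0,A_1$, a rational probability vector $p_0$, a vector $f\in\{0,1\}^D$ and a rational $\tau$. The question is whether some finite binary word satisfies $f^\top A_{a_t}\cdots A_{a_1}p_0>\tau$. We call such a word *violating*.

Let $K$ be the polytope of probability vectors $p$ with $f^\top p\le\tau$. It has at most $D^2$ vertices, and we may assume $p_0\in K$. Put $k=k_0=4D$, and define linear maps $\mathbb R^D\to\mathbb R^k$ by
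$$
\iota_0(p)=(p,-p,0,0),\qquad\iota_1(p)=(0,0,p,-p).
$$

### D.1 The metric spaces

Let $V\subseteq[-1/4,1/4]^k$ be a finite nonempty set of vectors with coordinate sum zero. The space $X(V)$ consists of the indices $1,\dots,k$ and the elements of $V$. Set $\rho(v,i)=1+v_i$, and let all other distances between distinct points be $3/2$. All positive distances lie in $[3/4,3/2]$, so this is a metric. Let $X_*$ be the star with leaves $1,\dots,k$ and edges of length $1$.

For each of these spaces, let $\mathcal P(X)\subseteq\mathbb R^k$ be the convex hull of the vectors $(\rho(y,i))_{i=1}^k$, $y\in X$. If $y$ is an index, the mean of its vector is at least $\frac32(1-1/k)>1$. Otherwise the mean is $1$. This gives the following fact.

$(*)$ Every vector in $\mathcal P(X)$ has mean at least $1$. Those with mean exactly $1$ form the set $\mathbf 1+\operatorname{conv}V$ if $X=X(V)$, and $\{\mathbf 1\}$ if $X=X_*$.

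We only use sets with $|V|\le D^2$. Lemma 3.3 with $g=12$ therefore applies with a common length $L$ that depends only on $D$. Set
$$
\beta=\gamma^{L+1},\qquad\delta=(1-\beta)/4,\qquad\kappa=\gamma^L/2 .
$$

### D.2 The tasks

Each task has control states $\mathsf s$ (the root), $\mathsf q_0$ and $\mathsf q_1$, and an absorbing sink, all with reward zero. At a control state, the action selects a row of the table below. Task $i$ plays the distribution $\nu_i$ of that row's space at scale $\sigma/2$. It reaches the next control state $L+1$ steps after leaving the current one.

| State | Action | Space | $\sigma$ | Next |
|---|---|---|---|---|
| $\mathsf s$ | $2$ | $X_*$ | $1$ | sink |
| $\mathsf s$ | $0,1$ | $X(\{-\frac\beta4\iota_0(p_0)\})$ | $1-\beta$ | $\mathsf q_0$ |
| $\mathsf q_j$ | $2$ | $X(\{\delta\iota_j(p):p\text{ a vertex of }K\})$ | $1$ | sink |
| $\mathsf q_j$ | $a\in\{0,1\}$ | $X(\{\frac14\iota_j(e)-\frac\beta4\iota_{1-j}(A_ae):e\text{ a standard basis vector}\})$ | $1-\beta$ | $\mathsf q_{1-j}$ |

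The data are rational and computable, and the number of states is bounded in terms of $D$.

In units of $\kappa$, the distance between distinct tasks $i,i'$ at a common control state satisfies $u(\mathsf q)=\max_a\{\sigma\rho(i,i')+\beta u(\text{next})\}$, with $u(\text{sink})=0$. The solution is $u(\mathsf q_j)=3/2$ and $u(\mathsf s)=2$. The tasks are thus at mutual distance $2\kappa$, and $\mathrm{OPT}\ge\kappa$ for both costs. We show that equality holds if and only if no word is violating.

### D.3 Equality excludes violating words

Let $\mathcal R(\mathsf q)$ be the closure of the set of $r\in\mathbb R^k$ for which some center is within $\kappa r_i$ of state $\mathsf q$ of task $i$, for every $i$. This set is nonnegative and closed upward, and it is convex by Lemma 3.2. Each row of the table gives
$$
\mathcal R(\mathsf q)\subseteq\sigma\mathcal P(X)+\beta\mathcal R(\text{next}).\tag{10}
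$$
To see this, run a center for $L+1$ steps under the row's action. Let $\hat w$ be its decoding and $c'$ its final state. Their joint law is the same for every task. By (2), (3) and Lemma 3.3(ii), the center's distance vector, in units of $\kappa$, is at least the expectation of
$$
\sigma\sum_y\lambda_{\hat w}(y)\,(\rho(y,i))_i+\beta\,r(c').
$$
Here $r(c')\in\mathcal R(\text{next})$ is the distance vector of the center rerooted at $c'$. The right side of (10) is convex, closed and closed upward, which proves the inclusion.

By (10) for action $2$ and $(*)$, every vector in $\mathcal R(\mathsf q_j)$ has mean at least $1$. Those with mean exactly $1$ have the form $\mathbf 1+\delta\iota_j(p)$ with $p\in K$. Define
$$
F_j=\{p:\mathbf 1+\delta\iota_j(p)\in\mathcal R(\mathsf q_j)\}\subseteq K .
$$

Take $p\in F_j$ and $a\in\{0,1\}$. Inclusion (10) writes $\mathbf 1+\delta\iota_j(p)$ as a proper convex combination of two vectors of mean at least $1$. Both must have mean exactly $1$. So there are a probability vector $u$ and some $p'\in F_{1-j}$ with
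$$
\delta\iota_j(p)=\delta\iota_j(u)-\delta\beta\,\iota_{1-j}(A_au)+\delta\beta\,\iota_{1-j}(p').
$$
The maps $\iota_0$ and $\iota_1$ are injective and use disjoint coordinates. Hence $u=p$ and $p'=A_ap$, which proves $A_aF_j\subseteq F_{1-j}$.

Now suppose $\mathrm{OPT}=\kappa$ for either cost. By compactness, $\mathcal R(\mathsf s)$ contains a vector of mean at most $1$. The row with the star forces this vector to be $\mathbf 1$. The same comparison of means in the other row for $\mathsf s$ gives $0=-\delta\beta\,\iota_0(p_0)+\delta\beta\,\iota_0(p')$ for some $p'\in F_0$. Thus $p_0\in F_0$. By induction, every vector $A_{a_t}\cdots A_{a_1}p_0$ lies in $K$.

### D.4 Absence of violating words gives equality

Suppose all these vectors lie in $K$, and fix an integer $t_0$. We build a finite center whose control states are a root, a sink, and the reachable triples $(j,p,t)$ with $t\le t_0$. All control states pay zero, and triples with $t=0$ are absorbing. At $(j,p,t)$ with $t>0$, the center uses the space and scale of the corresponding row for $\mathsf q_j$.

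- Under $a\in\{0,1\}$, it draws a standard basis vector according to $p$ and plays the distribution of the corresponding point of $V$. It then moves to $(1-j,A_ap,t-1)$.
- Under action $2$, it draws a vertex of $K$ from a distribution with mean $p$ and plays the distribution of the corresponding point of $V$. It then enters the sink.

We claim that the distance from $(j,p,t)$ to state $\mathsf q_j$ of task $i$ is at most
$$
\kappa(1+\delta\iota_j(p)_i)+\beta^tH .
$$
For $t=0$, this follows from $d\le H$. For $t>0$, use Lemma 3.3(i) and convexity of $W_1$. Action $2$ costs at most $\kappa(1+\delta\iota_j(p)_i)$. By induction, action $a\in\{0,1\}$ costs at most
$$
\kappa\big(1-\beta+\delta\iota_j(p)_i-\delta\beta\,\iota_{1-j}(A_ap)_i\big)+\beta\big(\kappa(1+\delta\iota_{1-j}(A_ap)_i)+\beta^{t-1}H\big),
$$
which equals the claimed bound.

At the root, the center plays the distribution of the unique non-index point of the selected space. It then enters the sink under action $2$, and $(0,p_0,t_0)$ otherwise. Action $2$ costs at most $\kappa$. The other actions cost at most
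$$
\kappa(1-\beta-\delta\beta\,\iota_0(p_0)_i)+\beta\big(\kappa(1+\delta\iota_0(p_0)_i)+\beta^{t_0}H\big)=\kappa+\beta^{t_0+1}H .
$$
Letting $t_0\to\infty$ gives $\mathrm{OPT}=\kappa$ for both costs. ∎
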